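# Tracking Drifting Concepts When Yesterday Looks Like Tomorrow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of a target concept that moves within a class of VC-dimension $d$. Helmbold and Long measured the difficulty of this task by the speed of the target. In the worst case, a mistake probability of $\epsilon$ is attainable up to a speed of order $\epsilon^2/d$. We ask which part of the target's motion is responsible for this limit.

Given a random sequence of targets, compare the forecast of the next target made from the past with the hindcast of the previous target made from the future. We call the distance between them the *trend*. We show that the limit $\epsilon^2/d$ need only be imposed on the trend. The speed, measured by the $L_p$ norm of the step size for $1\le p\le2$, can be of order $\epsilon^{1+1/p}/d$. The targets need not be stationary, Markov or reversible. As an application, a Markov chain which produces $\sigma\le1$ nats of entropy per trial can be tracked at speeds of order $\epsilon^2/(d\sqrt{\epsilon+\sigma})$.

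We also prove that all three rates are optimal, to within constant factors, for halfspaces and for axis-aligned boxes.

## 1 Introduction

One traveller dozes off beside a stream, and another beside a pond on a windy day. Each has been watching a floating leaf, and the two leaves move equally fast. The first traveller must wake often to keep his leaf in sight, while the second can sleep much longer. A film of the first leaf looks wrong when run backwards, and a film of the second does not. Is this what decides how long one can sleep?

In the model of Helmbold and Long (1994), points $x_1,x_2,\dots$ are drawn independently from an unknown distribution $D$. On trial $t$ the learner predicts $f_t(x_t)$ and is then shown its value. The targets $f_t$ belong to a class of VC-dimension $d$, and the *step* $\delta_t$ is the probability under $D$ that $f_t$ and $f_{t+1}$ differ. Helmbold and Long showed that steps of order $\epsilon^2/(d\ln\frac1\epsilon)$ permit a mistake probability of $\epsilon$, and that order $\epsilon^2/d$ cannot be exceeded for halfspaces or boxes. Long (1999) removed the logarithm. His method, applied to the last $m$ examples, errs with probability
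$$O\Big(\frac dm+\sum_s\delta_s\Big),\tag{1.1}$$
where the sum runs over the last $m$ steps.

This bound does not distinguish the stream from the pond. To do so, we allow the sequence of targets to be random, with an arbitrary law unknown to the learner. An observer who knows the world up to time $t$ has a conditional distribution for $f_{t+1}$. An observer who knows it from time $t$ onward has a conditional distribution for $f_{t-1}$. The *trend* $v_t$ is the expected transportation distance between these two distributions. It is at most $\mathbf E\delta_{t-1}+\mathbf E\delta_t$, and it can be far smaller.

We obtain the following results.

- For every random sequence of targets, (1.1) improves to
$$O\Big(\frac dm+\sum_s\mathbf E\min\{\delta_s,m\delta_s^2\}+\sum_s v_s\Big)\tag{1.2}$$
(Theorem 6). Small steps are charged quadratically, and only their trend is charged in full.
- One strategy tolerates a trend of $c\epsilon^2/d$ together with steps of $L_p$ norm $c\epsilon^{1+1/p}/d$, for every $1\le p\le 2$ (Corollary 7). The efficient algorithm of Helmbold and Long gains in a similar way (Corollary 9).
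- Against a Markov chain producing $\sigma$ nats of entropy per trial, steps of $c\epsilon^2/(d\sqrt{\epsilon+\sigma})$ are tolerated (Corollary 8).
- The rates of Corollaries 7 and 8 are optimal for halfspaces and boxes, for all $1\le p\le2$ and $0\le\sigma\le1$ (Theorem 11).

The main task is to bound how far the target travels in $m$ trials. For a real-valued function of the target, this can be done with one martingale running forward in time and another running backward. That device is due to Lyons and Zheng (1988). Naor, Peres, Schramm and Sheffield (2006) applied it to stationary reversible chains in metric spaces, in their study of Ball's (1992) Markov type. Ding, Lee and Peres (2013) combined it with Lipschitz maps that each control a single scale.

Stationary reversible chains have trend zero, so they form one corner of (1.2). Away from that corner, we must pass from real-valued functions to the concept class without multiplying the trend by any function of $d$. Embedding the class in Hilbert space would multiply the trend by the distortion of the embedding. A union bound over a cover of the class would bring back a logarithm.

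Instead, we construct a random Lipschitz function whose exponential moments recover all distances in the class, with an *additive* loss proportional to $d$ (Lemma 3). The construction uses Hanneke's (2016) optimal PAC learner, which appears only in the analysis. An earlier, linear connection between VC classes and type was found by Pisier (1984).

Several other refinements of the drift model have been studied. Hanneke, Kanade and Yang (2015) allow the step sizes to vary, and adapt to them. Mohri and Muñoz Medina (2012) and Mazzetto and Upfal (2023) bound the error in terms of discrepancies between past and present, which they take as given. Theorem 4 below bounds such quantities from one-step information. Freund and Mansour (1997) and Bartlett, Ben-David and Kulkarni (2000) exploit changes that are predictable or come from a restricted family.

For a perceptron whose weights perform a random walk on a sphere, calculations from statistical mechanics give an error proportional to the $2/3$ power of the step size (Vicente, Kinouchi and Caticha, 1998). Speed limits in terms of entropy production are known in physics (Shiraishi, Funo and Saito, 2018). They bound the movement of the *distribution* of the state, whereas a learner has to follow the state itself.

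The last section discusses an extension and some open problems.

## 2 Notation and Preliminaries

Let $\mathcal H$ be a class of $\{0,1\}$-valued functions on a set $X$, with VC-dimension $1\le d<\infty$. As usual, the sets we consider are assumed measurable. For a distribution $D$ on $X$, write
$$\rho(f,g)=\mathbf{Pr}_{x\in D}(f(x)\ne g(x)).$$
A real function $\psi$ on concepts is *$m$-Lipschitz* if $|\psi(f)-\psi(g)|\le m\rho(f,g)$ for all $f,g$. The *transportation distance* between two distributions on concepts is the minimum of $\mathbf E\rho(f,g)$ over their couplings. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

A *world* is a sequence of random variables $\omega_1,\omega_2,\dots$, each with finitely many values, together with targets $f_t\in\mathcal H$ determined by $\omega_t$. One may simply take $\omega_t=f_t$. The world is independent of the points $x_t$ and of the learner's random bits. Its *steps* are $\delta_t=\rho(f_t,f_{t+1})$.

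Let $\mathcal P_t$ be the $\sigma$-field generated by $\omega_1,\dots,\omega_t$, and let $\mathcal F_t$ be the one generated by $\omega_t,\omega_{t+1},\dots$. For $t\ge2$, the *forecast* is the conditional law of $f_{t+1}$ given $\mathcal P_t$. The *hindcast* is the conditional law of $f_{t-1}$ given $\mathcal F_t$. Let $\tau_t$ be the transportation distance between them. The *trend* is
$$v_t=\mathbf E\tau_t .$$
Comparing both laws with the point mass at $f_t$ shows that
$$v_t\le\mathbf E\delta_{t-1}+\mathbf E\delta_t.\tag{2.1}$$

A world is *$(p,\Delta,v)$-admissible* if $(\mathbf E\delta_t^p)^{1/p}\le\Delta$ and $v_t\le v$ for all $t$. By (2.1), only $v\le2\Delta$ is of interest. The fixed sequences considered by Helmbold and Long, with steps at most $\Delta$, are $(p,\Delta,2\Delta)$-admissible.

A strategy *$\epsilon$-tracks* a family of worlds if, from some fixed trial on, its probability of a mistake is at most $\epsilon$ for every $D$ and every world in the family. The probability is over the world, the points and the strategy's random bits.

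Besides Sauer's lemma, we need two facts about VC classes.

**Lemma 1 (Hanneke, 2016, Theorem 2 and its proof):** *There is a deterministic learning rule with the following property. Let $h_{f,S}$ be its output on a sequence $S$ of points labeled by $f$. For all $D$, $f\in\mathcal H$, $m\ge1$ and $\theta>0$,*
$$\mathbf{Pr}_{S\in D^m}\big(\rho(f,h_{f,S})>C_0(d+\theta)/m\big)\le e^{-\theta}.$$

Hanneke assumes $|\mathcal H|\ge3$. For a class with two members, any consistent rule will do.

**Lemma 2 (Haussler, Littlestone and Warmuth, 1994):** *If $V\subseteq\{0,1\}^n$ has VC-dimension at most $r$, then the subgraph of the cube induced by $V$ has an orientation with all outdegrees at most $r$.*

## 3 Random Lipschitz functions and the distance travelled

In this section we bound the distance between two targets in terms of the steps and trends between them. The first lemma lets us replace that distance by the increment of a real-valued function.

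**Lemma 3:** *For every $D$, every finite $\mathcal G\subseteq\mathcal H$ and every positive integer $m$, there is a random function $\psi:\mathcal G\to\mathbf R$, always $m$-Lipschitz, such that for all $f,g\in\mathcal G$,*
$$\mathbf E\,e^{\psi(f)-\psi(g)}\ \ge\ e^{c_0m\rho(f,g)-d}.$$

The idea is to add up the values of $f$, with random signs, over a random set of points. This sum separates concepts well but is not Lipschitz. We show that it is close to a function which is.

**Proof:** Assume first that all distances in $\mathcal G$ are at most $1/2$. Integrating the bound of Lemma 1 gives
$$\mathbf E_S\exp\Big(\frac{m\rho(f,h_{f,S})}{2C_0}\Big)\le2e^{d/2}\le e^{2d}.\tag{3.1}$$

Put $\gamma=1/(2C_0(e^4-1))$. Let $T$ be a sequence of independent points from $D$, independent of $S$, whose length is Poisson with mean $\gamma m$. Let $N_T(f,g)$ be the number of entries of $T$ on which $f$ and $g$ differ. For fixed $f$ and $g$, this number is Poisson with mean $\gamma m\rho(f,g)$. Define
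$$b(f)=\tfrac14\ln\mathbf E_S\,e^{4N_T(f,h_{f,S})},$$
which depends on $T$. The Poisson moment generating function and (3.1) give
$$\mathbf E_T\,e^{4b(f)}=\mathbf E_S\exp\big(\gamma m(e^4-1)\rho(f,h_{f,S})\big)\le e^{2d}.\tag{3.2}$$

We claim that for every $T$ and all $f,g\in\mathcal G$,
$$N_T(f,g)\le m\rho(f,g)+b(f)+b(g).\tag{3.3}$$
The concepts $f$ and $g$ agree on $S$ with probability $(1-\rho(f,g))^m\ge e^{-2m\rho(f,g)}$. When they agree, $h_{f,S}=h_{g,S}$, and hence $N_T(f,g)\le N_T(f,h_{f,S})+N_T(g,h_{g,S})$. Therefore
$$e^{-2m\rho(f,g)}e^{2N_T(f,g)}\le\mathbf E_S\,e^{2N_T(f,h_{f,S})+2N_T(g,h_{g,S})}\le e^{2b(f)+2b(g)},$$
where the second step is the Cauchy–Schwarz inequality. This proves (3.3).

Now give each entry $y_i$ of $T$ an independent uniform sign $\eta_i$, and define
$$\xi(f)=\sum_i\eta_if(y_i),\qquad \psi(f)=\min_{g\in\mathcal G}\{\xi(g)+b(g)+m\rho(f,g)\}.$$
As in McShane's (1934) extension formula, $\psi$ is a minimum of $m$-Lipschitz functions, and so is $m$-Lipschitz. Taking $g=f$ shows that $\psi(f)\le\xi(f)+b(f)$. Since $|\xi(f)-\xi(g)|\le N_T(f,g)$, inequality (3.3) shows that $\psi(f)\ge\xi(f)-b(f)$. Thus
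$$\xi(f)-\xi(g)\le\psi(f)-\psi(g)+b(f)+b(g).$$

By (3.2), $\mathbf Ee^{2b(f)}\le e^d$. Hölder's inequality with exponents $2,4,4$ then yields
$$\mathbf E\,e^{(\xi(f)-\xi(g))/2}\le\big(\mathbf E\,e^{\psi(f)-\psi(g)}\big)^{1/2}e^{d/2}.$$
The left side equals
$$\mathbf E\big(\cosh\tfrac12\big)^{N_T(f,g)}=\exp\big(\gamma m\rho(f,g)(\cosh\tfrac12-1)\big)\ge e^{\gamma m\rho(f,g)/8}.$$
Squaring gives the lemma with constant $\gamma/4$.

In general, add to $X$ a new point on which every concept vanishes, give it probability $1/2$, and halve $D$ elsewhere. This halves all distances and preserves $d$. The case already treated gives the lemma with $c_0=\gamma/8$. □

We now come to the main result of this section.

**Theorem 4:** *For every world, all $r<t$ and every positive integer $m$,*
$$c_0\,\mathbf E\rho(f_r,f_t)\le\frac{2d}m+3\sum_{s=r}^{t-1}\mathbf E\min\{\delta_s,m\delta_s^2\}+\frac12\sum_{s=r+1}^{t-1}v_s .$$

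**Proof:** Let $\phi(x)=\min\{|x|,x^2\}$. We use an elementary inequality, similar to one of Delyon (2009):
$$e^{x-\phi(x)}\le1+x+\phi(x).$$
For $|x|\le1$ it follows from $e^x\le1+x+x^2$. For $|x|\ge1$ the left side is at most $1$ and the right side is at least $1$. Hence, if $Z$ and $a$ are bounded random variables with $\phi(Z)\le a$, and $\mathcal A$ is a $\sigma$-field, then
$$\mathbf E\big[e^{Z-a-\mathbf E[Z+a\mid\mathcal A]}\ \big|\ \mathcal A\big]\le1.\tag{3.4}$$

Let $\mathcal G$ be the finite set of possible values of $f_r,\dots,f_t$, and fix an $m$-Lipschitz $\psi$ on $\mathcal G$. Put $Z_s=\psi(f_{s+1})-\psi(f_s)$ and $a_s=\phi(m\delta_s)$, so that $\phi(Z_s)\le a_s$. Define
$$U=\sum_{s=r}^{t-1}\big(Z_s-a_s-\mathbf E[Z_s+a_s\mid\mathcal P_s]\big),\qquad
U'=\sum_{s=r}^{t-1}\big(Z_s-a_s-\mathbf E[Z_s+a_s\mid\mathcal F_{s+1}]\big).$$
The $s$th term of $U$ is $\mathcal P_{s+1}$-measurable. Applying (3.4) to the terms from last to first gives $\mathbf Ee^U\le1$. The $s$th term of $U'$ is $\mathcal F_s$-measurable. Applying (3.4) from first to last gives $\mathbf Ee^{U'}\le1$. So $\mathbf Ee^{(U+U')/2}\le1$.

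The conditional means in $U$ and $U'$ cancel except for the trend. Indeed, for $r<s<t$,
$$\mathbf E[Z_s\mid\mathcal P_s]+\mathbf E[Z_{s-1}\mid\mathcal F_s]
=\mathbf E[\psi(f_{s+1})\mid\mathcal P_s]-\mathbf E[\psi(f_{s-1})\mid\mathcal F_s]\le m\tau_s.$$
Two means are left unpaired. Since $x\le1+\phi(x)$, they satisfy
$$\mathbf E[Z_r\mid\mathcal P_r]\le1+\mathbf E[a_r\mid\mathcal P_r],\qquad
\mathbf E[Z_{t-1}\mid\mathcal F_t]\le1+\mathbf E[a_{t-1}\mid\mathcal F_t].$$
It follows that $(U+U')/2\ge\psi(f_t)-\psi(f_r)-B$, where
$$B=1+\frac m2\sum_{s=r+1}^{t-1}\tau_s+\sum_{s=r}^{t-1}\big(a_s+\mathbf E[a_s\mid\mathcal P_s]+\mathbf E[a_s\mid\mathcal F_{s+1}]\big).$$

We have shown that $\mathbf Ee^{\psi(f_t)-\psi(f_r)-B}\le1$ for every $m$-Lipschitz $\psi$, and $B$ does not depend on $\psi$. Now draw $\psi$ as in Lemma 3, independently of the world, and average over $\psi$ first. This gives
$$\mathbf E\exp\big(c_0m\rho(f_r,f_t)-d-B\big)\le1.$$
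By Jensen's inequality, $c_0m\,\mathbf E\rho(f_r,f_t)\le d+\mathbf EB$. To finish, divide by $m$ and use $a_s=m\min\{\delta_s,m\delta_s^2\}$ and $d+1\le2d$. □

For no class can $d$ be replaced in Theorem 4 by a quantity of smaller order. Let $D$ be uniform on $d$ shattered points, start from a uniform labeling, and on each trial redraw the label of a random point. The trend is zero, the steps are at most $1/d$, and the expected distance after $d$ steps exceeds $0.3$. If the theorem held with some $d'\ge1$ in place of $d$, then taking $m=\lceil\sqrt{dd'}\rceil$ would bound this distance by $O(\sqrt{d'/d})$.

## 4 Predicting from recent examples

In this section we turn Theorem 4 into mistake bounds. The strategy in the next lemma is essentially that of Long (1999). We include a proof because we need the bound for an arbitrary sequence of targets.

**Lemma 5:** *For each $m$ there is a randomized strategy such that, for every $D$ and all fixed $f_1,\dots,f_{m+1}\in\mathcal H$, the probability of a mistake on trial $m+1$ is at most*
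$$\frac1{m+1}\Big(15d+12\sum_{i=1}^m\rho(f_i,f_{m+1})\Big).$$

**Proof:** Put $n=m+1$. For a tuple of $n$ points, let $V\subseteq\{0,1\}^n$ be the set of its labelings by $\mathcal H$. Let $k(y)$ be the Hamming distance from $y$ to $V$, and let $V_k=\{y:k(y)\le k\}$. If $V_k$ shatters $r\ge d+k$ coordinates, then Sauer's lemma gives
$$2^r\le\binom r{\le d}\binom r{\le k}\le\binom{2r}{\le d+k}\le\Big(\frac{2er}{d+k}\Big)^{d+k},$$
and so $r<5(d+k)$.

Orient the graph of each $V_k$ by Lemma 2. Direct each edge $\{y,y'\}$ of the whole cube as it is directed in $V_k$ for $k=\max\{k(y),k(y')\}$. Only $k(y)$ and $k(y)+1$ are used at $y$, so the outdegree of $y$ is at most $15d+10k(y)$.

The strategy permutes $x_1,\dots,x_n$ at random and takes the orientation fixed for the resulting tuple. The $m$ known labels determine an edge of the cube, and the strategy predicts according to the head of that edge.

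Let $\bar z$ be the sequence of examples $(x_i,f_i(x_i))$ for $i\le n$. Consider the edge at their label vector which changes the label of example $i$. Let $e_i(\bar z)$ be the probability, over the permutation, that this edge points outward. The probability of a mistake is $\mathbf Ee_n$. Since $f_n\in\mathcal H$, the outdegree bound gives
$$\sum_{i=1}^n\mathbf Ee_i\le15d+10\sum_{i=1}^n\rho(f_i,f_n).$$

Let $\bar z'$ be $\bar z$ with examples $i$ and $n$ exchanged, so that $e_n(\bar z)=e_i(\bar z')$. Relabeling positions $i$ and $n$ of $\bar z'$ by $f_i$ and $f_n$ produces a sequence distributed as $\bar z$. This relabeling changes something with probability at most $2\rho(f_i,f_n)$. Hence $\mathbf Ee_n\le\mathbf Ee_i+2\rho(f_i,f_n)$. Averaging over $i$ completes the proof. □

Let $A_m$ be the strategy which applies Lemma 5 to the latest $m$ examples. It uses no information about $D$ or the world.

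**Theorem 6:** *For every $D$, every world and every $t>m$, the probability that $A_m$ makes a mistake on trial $t$ is at most*
$$C_1\Big(\frac dm+\sum_{s=t-m}^{t-1}\mathbf E\min\{\delta_s,m\delta_s^2\}+\sum_{s=t-m+1}^{t-1}v_s\Big).$$

**Proof:** Condition on the world and apply Lemma 5. Then take expectations, and bound $\mathbf E\rho(f_r,f_t)$ by Theorem 4 for each $t-m\le r<t$. □

By (2.1), this bound never exceeds (1.1) by more than a constant factor. We may assume $C_1\ge1$. In the next two corollaries, $0<\epsilon\le1$ and $m=\lceil3C_1d/\epsilon\rceil$.

**Corollary 7:** *For $1\le p\le2$, strategy $A_m$ $\epsilon$-tracks the $(p,\Delta,v)$-admissible worlds whenever*
$$\Delta\le\frac{c\,\epsilon^{1+1/p}}d\qquad\text{and}\qquad v\le\frac{c\,\epsilon^2}d.$$

**Proof:** Since $\min\{\delta,m\delta^2\}\le m^{p-1}\delta^p$, Theorem 6 gives the bound $C_1(d/m+(m\Delta)^p+mv)$. For small enough $c$, each of the three terms contributes at most $\epsilon/3$. □

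Call a world *Markov* if $\omega_t$ is a Markov chain on a finite set and $f_t=F(\omega_t)$ for a fixed map $F$. The initial distribution is arbitrary, and the transition probabilities may vary with time. Its *entropy production* is the relative entropy
$$\sigma_t=\mathrm{KL}\big(\text{law of }(\omega_t,\omega_{t-1})\ \big\|\ \text{law of }(\omega_t,\omega_{t+1})\big).$$
For time-homogeneous chains this is the usual quantity of that name.

**Corollary 8:** *Let $T\ge m$. Suppose that a Markov world satisfies $\sum_{s=2}^{m+T}\sigma_s\le\sigma T$, and that its steps never exceed some*
$$\Delta\le\frac{c\,\epsilon^2}{d\sqrt{\epsilon+\sigma}}.$$
*Then the expected number of mistakes of $A_m$ on trials $m+1,\dots,m+T$ is at most $\epsilon T$.*

**Proof:** By the Markov property, the forecast and hindcast at time $s$ depend only on $\omega_s$. Both are supported within distance $\Delta$ of $f_s$. So $\tau_s$ is at most $2\Delta$ times the total variation distance between the laws of $\omega_{s+1}$ and $\omega_{s-1}$ given $\omega_s$.

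The mean of that distance is the total variation distance between the two laws in the definition of $\sigma_s$. Pinsker's inequality therefore gives $v_s\le\Delta\sqrt{2\sigma_s}$. By Cauchy–Schwarz, $\sum_{s=2}^{m+T}v_s\le2\Delta T\sqrt\sigma$.

Now sum Theorem 6 over the $T$ trials. Each $v_s$ occurs at most $m$ times, so the total is at most
$$C_1T\big(d/m+m^2\Delta^2+2m\Delta\sqrt\sigma\big).$$
This is at most $\epsilon T$ for small enough $c$. □

For example, suppose that the chain has a fixed transition matrix $P$, reversible with respect to a positive distribution $\pi$, but starts far from equilibrium. Let $\mu_t$ be the law of $\omega_t$. Since $P(b,a)/P(a,b)=\pi(a)/\pi(b)$, we have
$$\sigma_t=\mathrm{KL}(\mu_{t-1}\|\pi)-\mathrm{KL}(\mu_t\|\pi).$$
The total entropy production is thus at most $\ln(1/\min\pi)$. Steps of order $\epsilon^{3/2}/d$ are then tolerated once $T\ge\max\{m,\epsilon^{-1}\ln(1/\min\pi)\}$, however slowly the chain mixes.

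Theorem 4 also applies to strategies which approximately minimize disagreements.

**Corollary 9:** *Let $\epsilon\le1/2$, $k\ge1$ and $w=\lceil C(d+k)\epsilon^{-1}\ln(1/\epsilon)\rceil$. Suppose a strategy predicts with a member of $\mathcal H$ that, with probability at least $1-\epsilon/12$, has at most $k$ times the minimum number of disagreements on the latest $w$ examples. Then it $\epsilon$-tracks the $(2,\Delta,v)$-admissible worlds for $\Delta\le c\epsilon/(k\sqrt{dw})$ and $v\le c\epsilon/(kw)$.*

**Proof:** Condition on the world, and let $\bar\rho$ be the average distance from the last $w$ targets to the current one. Theorem 3 of Helmbold and Long bounds the mistake probability by $\epsilon'$ under three conditions: the approximation succeeds with probability $1-\epsilon'/6$, we have $\bar\rho\le\epsilon'/(24k)$, and
$$w\ge\max\Big\{\frac{192d}{\epsilon'}\ln\frac{192}{\epsilon'},\ \frac{72k}{\epsilon'}\ln\frac6{\epsilon'}\Big\}.$$
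Take $\epsilon'=\max\{\epsilon/2,24k\bar\rho\}$; the bound is trivial if this exceeds $1$. The unconditional mistake probability is then at most $\epsilon/2+24k\,\mathbf E\bar\rho$.

Theorem 4 gives $\mathbf E\bar\rho=O(d/m'+wm'\Delta^2+wv)$ for every positive integer $m'$. Choose $m'=\lceil C'kd/\epsilon\rceil$ with $C'$ large, and then choose $c$ small. □

Helmbold and Long achieve $k=7d+1$ in polynomial time for every properly PAC-learnable class. Their efficient tracker therefore tolerates steps of order $\epsilon^{3/2}/(d^2\sqrt{\ln(1/\epsilon)})$, provided the trend obeys their original bound of order $\epsilon^2/(d^2\ln(1/\epsilon))$.

## 5 Upper bounds on the tolerable speed and trend

In this section we show that Corollaries 7 and 8 are tight for halfspaces and axis-aligned boxes in $\mathbf Q^n$. These classes have VC-dimensions $n+1$ and $2n$. Like Helmbold and Long, we use $n$ thresholds moving along separate lines.

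Picture $n$ beaches. On each, the waterline is moved by waves and by a tide whose direction is occasionally redrawn. Suppose that since the last redrawing, no example has fallen near the waterline of some beach. Then the learner cannot distinguish the waterline's motion from its mirror image, and must guess at any point lying between the two possible waterlines.

Here is the formal construction. Fix an integer $u\ge2$, and numbers $q\in[1/u,1]$ and $\kappa\in[0,1]$. Put
$$s=\sqrt{qu}+\kappa qu,\qquad N=\lceil1080us\rceil,\qquad M=un.$$
Let $D$ be uniform on the $nN$ points $k\mathbf e_j$, where $1\le k\le N$ and $\mathbf e_1,\dots,\mathbf e_n$ are the unit vectors.

A state consists of positions $z\in(\mathbf Z/2N\mathbf Z)^n$ and headings $h\in\{-1,1\}^n$. Write $|z_j|\in\{0,\dots,N\}$ for the distance from $z_j$ to $0$ on the cycle. The target labels $k\mathbf e_j$ with $1$ exactly when $k\le|z_j|$. This labeling is given both by the box $\prod_j[0,|z_j|]$ and by the halfspace $\sum_jx_j/(|z_j|+\frac12)\le1$.

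The initial state is uniform, and each transition proceeds as follows.

- With probability $1/M$, all headings are redrawn uniformly and the positions stay fixed.
- Otherwise, with probability $q$, a coordinate $j$ is chosen uniformly. Then $z_j$ changes by $h_j$ with probability $(1+\kappa)/2$, and by $-h_j$ with probability $(1-\kappa)/2$.
- In the remaining case nothing changes.

This Markov world is stationary. Its steps are at most $1/(nN)\le1/(nus)$, and they are nonzero with probability at most $q$. Its entropy production is
$$(1-1/M)\,q\kappa\ln\frac{1+\kappa}{1-\kappa},$$
which is at most $3\kappa^2$ when $\kappa\le1/2$. When $\kappa=0$ the transition matrix is symmetric, and the trend is zero.

**Lemma 10:** *In this world, every strategy makes a mistake on each trial $t>2M$ with probability greater than $1/(140000u)$.*

**Proof:** Let $L$ be the number of consecutive transitions without a redrawing that immediately precede time $t$. Since $(1-1/M)^M\in[1/4,1/e]$,
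$$\mathbf{Pr}(M\le L<2M)=(1-1/M)^M-(1-1/M)^{2M}\ge3/16.\tag{5.1}$$
Condition on such a value of $L$, and let $t_0=t-L$. At time $t_0$ the headings have just been redrawn. The positions at that time are uniform, and are independent of these headings and of the later moves.

Fix $j$. Let $Y_i$ be the sum, as an integer, of the changes to $z_j$ in the first $i$ transitions after $t_0$. Put $Y=Y_L$ and $R=\max_{i\le L}|Y_i|$, and let $a$ be the value of $|z_j|$ at time $t_0$. Define $E_j$ to be the event that

1. $R\le a\le N-R$;
2. none of $x_{t_0+1},\dots,x_{t-1}$ is a point $k\mathbf e_j$ with $a-R<k\le a+R$; and
3. $x_t=k\mathbf e_j$ for some $k$ with $a-|Y|<k\le a+|Y|$.

Negate the heading $h_j$ drawn for time $t_0$, and keep all other random choices. This operation preserves probabilities, negates every $Y_i$, and maps $E_j$ to itself. By condition 1, it reflects the path of $|z_j|$ about $a$. By condition 2, it changes no label seen before trial $t$. By condition 3, it changes the label of $x_t$. So the strategy errs with probability $1/2$ given $E_j$.

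Given the $Y_i$, condition 1 fails with probability at most $2R/N$. When it holds, condition 2 fails with probability at most $2RL/(nN)\le4uR/N$, and condition 3 holds independently with probability $2|Y|/(nN)$. The events $E_j$ are disjoint and equally likely. Using $u\ge2$ and $|Y|\le R$, we get
$$\mathbf{Pr}(\text{mistake}\mid L)\ge\frac1N\,\mathbf E\Big[|Y|\Big(1-\frac{5uR}N\Big)\Big]\ge\frac1N\Big(\mathbf E|Y|-\frac{5u}N\mathbf ER^2\Big).\tag{5.2}$$

It remains to estimate these two moments, and by symmetry we may take $h_j=1$. The $L$ increments are independent, with odd moments $\kappa q/n$ and even moments $q/n$. Let $\mu=Lq/n$, so that $1\le qu\le\mu\le2qu$. Doob's inequality, applied to the centered sums, gives
$$(\mathbf ER^2)^{1/2}\le\kappa\mu+2\sqrt\mu\le3s.$$
Put $W=\mu+\kappa^2\mu^2$, so that $W\ge s^2/2$. Expanding the powers of $Y$ and using $L\ge2$, we find
$$\mathbf EY^2\ge W/2,\qquad \mathbf EY^4\le\mu+(3+4\kappa^2)\mu^2+6\kappa^2\mu^3+\kappa^4\mu^4\le8W^2.$$
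By Hölder's inequality,
$$\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}(\mathbf EY^4)^{-1/2}\ge\sqrt W/8\ge s/12.$$

Since $1080us\le N\le1081us$, the right side of (5.2) is at least $s/(24N)\ge1/(25944u)$. Combining this with (5.1) proves the lemma. □

**Theorem 11:** *Let $\epsilon\le1/280000$, and let the class be halfspaces or boxes in $\mathbf Q^n$. For each requirement below, there is a distribution and a stationary Markov world meeting that requirement which no strategy $\epsilon$-tracks.*

*(a) For a given $p\in[1,2]$, the trend is zero and $(\mathbf E\delta_t^p)^{1/p}\le C\epsilon^{1+1/p}/n$.*

*(b) The steps and the trend are all at most $C\epsilon^2/n$.*

*(c) For a given $\sigma\in[0,1]$, the entropy production is at most $\sigma$ and the steps are at most $C\epsilon^2/(n\sqrt{\epsilon+\sigma})$.*

**Proof:** Take $u=\lfloor1/(140000\epsilon)\rfloor$. Then $u\ge2$ and $u=\Theta(1/\epsilon)$, and the probability in Lemma 10 exceeds $\epsilon$.

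For (a), take $q=1/u$ and $\kappa=0$. Then $s=1$, and $(\mathbf E\delta_t^p)^{1/p}\le u^{-1-1/p}/n$.

For (b), take $q=\kappa=1$. The steps are at most $1/(nu^2)$, and (2.1) bounds the trend.

For (c), take $q=1$ and $\kappa=\sqrt\sigma/2$. The entropy production is at most $3\sigma/4$. The steps are at most $1/(nu^2(u^{-1/2}+\sqrt\sigma/2))$, and $u^{-1/2}\ge\sqrt\epsilon$. □

Parts (a) and (b) show that, in the range $v\le2\Delta$, neither condition of Corollary 7 can be relaxed by more than a constant factor. Part (c) does the same for Corollary 8.

Part (b) recovers the bound of Helmbold and Long with an additional property. In our chain, reversing time has the same effect as negating all headings. The sequence of *targets* therefore has the same law forwards and backwards. So symmetry of that law is not enough to make tracking easier, which is why the trend is defined by conditioning on the whole past and the whole future.

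## 6 Conclusions

We have separated two ways in which a moving target can outrun a learner. Its trend must stay below order $\epsilon^2/d$, while its root-mean-square step need only stay below order $\epsilon^{3/2}/d$. Stated as an error rate, Theorem 6 gives
$$O\big((d\Delta)^{p/(p+1)}+\sqrt{dv}\,\big)$$
for a suitable window, with no term coupling the two. For Markov worlds this puts a price on escaping the learner. A world with steps at most $\Delta\le c\epsilon^{3/2}/d$ can force a long-run error above $\epsilon$ only by producing $\Omega(\epsilon^4/(d\Delta)^2)$ nats of entropy per trial.

Theorem 6 extends to $[0,1]$-valued functions of pseudo-dimension $d$, with errors and steps measured by expected absolute difference. Replace each $f$ by the set $\{(x,z):z<f(x)\}$, where the learner draws $z$ uniformly from $[0,1]$. This preserves distances and gives a class of VC-dimension $d$. Predict the average, over $z$, of the binary predictions at $(x_t,z)$. The expected absolute error is then at most the binary mistake probability.

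Three problems remain open here. Our worlds do not see the examples, and it is not clear how the hindcast should be defined for a world that reacts to them. We do not know the corresponding result when steps are measured in the $L_2(D)$ norm and errors by the square loss. Finally, our constants are very large, partly because those of Lemma 1 are, and a proof of Lemma 3 that avoids an optimal learner might reduce them.

## References

K. Ball, (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2:137–172.

P.L. Bartlett, S. Ben-David, and S.R. Kulkarni, (2000). Learning changing concepts by exploiting the structure of change. *Machine Learning*, 41:153–174.

B. Delyon, (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779.

J. Ding, J.R. Lee, and Y. Peres, (2013). Markov type and threshold embeddings. *Geometric and Functional Analysis*, 23:1207–1229.

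Y. Freund and Y. Mansour, (1997). Learning under persistent drift. *European Conference on Computational Learning Theory*.

S. Hanneke, (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15.

S. Hanneke, V. Kanade, and L. Yang, (2015). Learning with a drifting target concept. *Algorithmic Learning Theory*. arXiv:1505.05215.

D. Haussler, N. Littlestone, and M.K. Warmuth, (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292.

D.P. Helmbold and P.M. Long, (1994). Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14:27–45. Theorem numbers refer to Technical Report UCSC-CRL-91-26.

P.M. Long, (1999). The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37:337–354.

T.J. Lyons and W. Zheng, (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271.

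A. Mazzetto and E. Upfal, (2023). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*. arXiv:2305.02252.

E.J. McShane, (1934). Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842.

M. Mohri and A. Muñoz Medina, (2012). New analysis and algorithm for learning with drifting distributions. *Algorithmic Learning Theory*. arXiv:1205.4343.

A. Naor, Y. Peres, O. Schramm, and S. Sheffield, (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134:165–197.

G. Pisier, (1984). Remarques sur les classes de Vapnik–Červonenkis. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 20:287–298.

N. Shiraishi, K. Funo, and K. Saito, (2018). Speed limit for classical stochastic processes. *Physical Review Letters*, 121:070601.

R. Vicente, O. Kinouchi, and N. Caticha, (1998). Statistical mechanics of online learning of drifting concepts: a variational approach. *Machine Learning*, 32:179–201.
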